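# Near-Optimal Guarantees for Opinion-aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opinion-aware influence maximization (OIM) seeks $k$ seeds whose cascade reaches many users who like a product and few who dislike it. The guarantee of Wang and Wang contains a data-dependent sandwich ratio, which can vanish even when almost everyone reached by the optimum is positive. On undirected networks, we remove this ratio. Our algorithm attains the factor $1-1/e-\varepsilon$ with an additive loss of roughly $\sqrt{Ag^*}$, where $A$ is the number of positive users and $g^*$ is the negative spread of the optimum. Under the Small Set Expansion Hypothesis, this loss is optimal up to a logarithmic factor. On directed networks, no such guarantee is possible unless P = NP. There we strengthen the sandwich theorem with a bound determined by how many benchmark seeds reach each user, and prove it optimal for every fixed distribution of these numbers.

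## I. Introduction

Influence maximization (IM) [1] models a company that offers a product to a few users and relies on word of mouth to reach the rest. Exposure is not always useful, since a user who dislikes the product may harm its reputation. OIM therefore maximizes $\sigma(S)=f(S)-g(S)$, where $f(S)$ and $g(S)$ are the expected numbers of positive and negative users reached by the seed set $S$.

This objective is neither monotone nor submodular. For a network with $n$ users, Wang and Wang [2, Theorem 1] find a set $S'$ such that, with probability at least $1-\delta kn$,
$$\sigma(S')\ge \rho\,(1-1/e)\,\mathrm{OPT}-O(\varepsilon kn).\tag{1}$$
The ratio $\rho$ measures how closely two modular functions enclose $\sigma$. It can be zero when many seeds reach the same few negative users, because a modular bound charges for those users repeatedly.

In this work, we determine how far this weakness can be repaired. Let $S^*$ be an optimal set, let $g^*=g(S^*)$, and let $A$ be the number of positive users. On every undirected network, we obtain
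$$\sigma(S')\ge(1-1/e-\varepsilon)\,\mathrm{OPT}-O\!\left(\varepsilon^{-1}\sqrt{Ag^*}\,\log(2+A/g^*)\right)-\varepsilon .$$
For fixed $\varepsilon$, the middle term improves to $O(g^*)$ whenever $S^*$ reaches a constant fraction of the positive users. The contributions are the following.

- We prove two hardness results that match the guarantees below, the undirected one up to a logarithmic factor. (Section III)
- We prove the undirected guarantee by filtering a greedy sequence with two minimum cuts. (Section IV-B)
- For all networks, we replace the right side of (1) by $\max\{\rho\,\mathrm{OPT},\Gamma(S^*)\}-\varepsilon n$. The new term $\Gamma(S^*)$ can be $(1-o(1))\mathrm{OPT}$ while $\rho=o(1)$. (Section IV-C)

## II. Related Work

**Influence Maximization:** The greedy algorithm [3] gives the factor $1-1/e-\varepsilon$ for IM [1]. Reverse reachable (RR) sets [4] make it efficient, and nearly linear time is now known for every budget [5], [6]. These results need a monotone objective.

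**Opinion-aware Influence Maximization:** The closest work is [2], which combines the sandwich strategy [7] with the modular bounds of [8]. Data-dependent bounds for other differences of submodular functions appear in [9], [10]. One can also bound $g$ by $\mu(T)=\sum_{v\in T}g(\{v\})$ and apply algorithms for linear costs [11]–[13]. Up to a small error, they give
$$\sigma(S')\ge(1-e^{-s})f(T)-s\mu(T)\qquad(|T|\le k,\ 0\le s\le1).\tag{2}$$
This trade-off is tight for general submodular functions with linear costs [14], and it implies the curvature bound for differences in [15].

**Techniques:** Exact minimization of a submodular function minus a modular one is used in [16], and minimum cuts are used for Minimum $k$-Union in [17]. Our undirected analysis relies on an inequality conjectured by Kozma and Nitzan [18]. Its first proof was found by AI in 2026; see [19], [20] for written proofs. Our general algorithm builds on convex rounding [21] and multiplicative weights [22]. Stating a guarantee through statistics of a benchmark solution follows [23]. Our directed reduction adapts coverage gadgets [24], [25] and dummy questions [26], and its extreme case parallels the hardness of agnostically learning monomials [27].

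## III. Problem Formulation

Let $G=(V,E,w)$ have $n$ users and $m$ directed edges. The opinions $o_u\in\{1,0,-1\}$ on the target item are given. Let $V^+$ and $V^-$ be the positive and negative users, with $A=|V^+|$ and $B=|V^-|$.

In the model of [2], each edge $e$ is *live* independently with probability $w(e)$. The RR set $R_u$ consists of $u$ and the nodes with a live path to $u$. Then
$$f(S)=\sum_{u\in V^+}\Pr[R_u\cap S\ne\emptyset],\qquad g(S)=\sum_{u\in V^-}\Pr[R_u\cap S\ne\emptyset].$$

The network is *undirected* if $w(u,v)=w(v,u)$ for all pairs. A cascade tries each pair at most once, so we may then flip one coin per pair. The active users form the live components, or *clusters*, that meet $S$. We write $u\leftrightarrow S$ if the cluster of $u$ meets $S$.

**Definition 1 (OIM).** Call $S\subseteq V$ *feasible* if $|S|\le k$, as in the algorithm of [2]. OIM asks for a feasible set $S^*$ maximizing $\sigma=f-g$. We write $\mathrm{OPT}=\sigma(S^*)$.

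**Definition 2 (Profile).** The *profile* of a feasible set $T$ consists of the numbers
$$a_j=\sum_{u\in V^+}\Pr[|R_u\cap T|=j],\qquad b_j=\sum_{u\in V^-}\Pr[|R_u\cap T|=j]\qquad(0\le j\le k).$$
Note that $\mu(T)=\sum_j jb_j$. With $\phi(z)=1-(1-z/k)^k$ on $[0,k]$, define
$$\Gamma(T)=\max_{0\le s\le1}\Big\{\sum_j a_j\phi(sj)-B\,\phi\big(s\mu(T)/B\big)\Big\}.$$
Quotients by $B$ are read as zero if $B=0$.

Since $1-e^{-z}\le\phi(z)\le z$, the value $\Gamma(T)$ is at least the right side of (2).

The algorithm of [2] encloses an estimate $\hat\sigma$ between modular functions $\underline\sigma\le\hat\sigma\le\overline\sigma$. Let $\underline S$ and $\overline S$ be their feasible maximizers. The ratio in (1) is
$$\rho=\max\{\hat\sigma(\overline S)/\overline\sigma(\overline S),\ \underline\sigma(S^*)/\hat\sigma(S^*)\},$$
where we read a fraction with nonpositive denominator as zero.

**Example 1.** Take exact estimates and anchor the modular bounds at $\emptyset$, with any order of $V$. Then $\overline\sigma$ weights $v$ by $f(\{v\})$ minus its marginal $g$-value in that order. Both $\underline\sigma(T)$ and the bound (2) are at most $\max\{0,\sum_{v\in T}\sigma(\{v\})\}$.

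(a) Take two stars of negative users, of sizes $A^{3/4}$ and $A$, with edges of probability 1. Join half of the positive users to one center and half to the other, by undirected edges of probability $A^{-1/2}$. Let $k=A/2$ be large. Every singleton has negative value, and $\overline S$ consists of star nodes. Thus (1) and (2) promise nothing. However, $\mathrm{OPT}=(1/2-o(1))A$, and Theorem 3 below gives $(1-1/e-\varepsilon-o(1))\mathrm{OPT}$.

(b) Take $3h$ positive and $2h$ negative users, with $h\ge k^2$. Add $k$ neutral *hubs* and $k+1$ neutral *decoys*, each pointing to all negative users with probability 1. Hubs point to all positive users with probability $1/2$. Decoys point to the same $2h$ positive users with probability 1. Now $\overline S$ consists of decoys, and (1) and (2) promise at most $k$. The hubs have $\Gamma\ge(1-3\cdot0.7^k)h$, while $\mathrm{OPT}\le h$.

**Hardness of OIM:** We first show that $\Gamma$ cannot be improved at any fixed profile. Fix $d\ge1$ and nonnegative rationals $\alpha_0,\dots,\alpha_d,\beta_0,\dots,\beta_d$ with total sum 1. Put $\beta=\sum_j\beta_j$ and $\nu=\sum_j j\beta_j/\beta$, with $\nu=0$ if $\beta=0$. Let
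$$\Psi(s)=\sum_j\alpha_j(1-e^{-sj})-\beta(1-e^{-s\nu}),\qquad \psi=\max_{0\le s\le1}\Psi(s).$$

**Theorem 1.** *Fix $\eta\in(0,1)$. For directed networks with $N:=A+B\ge n/2$, $k\ge1/\eta$, and all edge probabilities 1, it is NP-hard to distinguish the following cases.*

- *Yes: some feasible $T$ has $a_j=\alpha_jN$ and $b_j=\beta_jN$ for all $j\le d$.*
- *No: $\mathrm{OPT}\le(\psi+\eta)N$.*

*Proof.* We use Label Cover in the following form [28], [29]. For every $\xi>0$, there are finite alphabets $\Sigma,\Sigma'$ for which this problem is NP-hard. The input is a biregular bipartite graph on $(X,Y)$, with a map $\pi_{xy}:\Sigma\to\Sigma'$ on each edge. One must tell whether some labeling $\ell$ satisfies $\pi_{xy}(\ell(x))=\ell(y)$ on every edge, or every labeling does so on at most a $\xi$ fraction.

Choose $\theta\le\eta/(d+12)$ with $1/\theta$ an integer, and let $M=\theta^{-4}$. The *scales* are the numbers $2d^2/\theta,4d^2/\theta,\dots,2^Md^2/\theta$. Let $D$ be the largest scale and let $\xi=\theta/D^4$. By taking disjoint copies, assume $|X|\ge D^2/\theta$.

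*Construction.* The neutral nodes are the pairs $(\mathbf x,\mathbf a)\in X^D\times\Sigma^D$, and $k=|X|^D$.

To draw a *frame*, choose a scale $r$, a coordinate $i\in[D]$, and $y\in Y$ uniformly. Then draw independent tuples $\mathbf x^1,\dots,\mathbf x^r$. In each, coordinate $i$ is a uniform neighbor of $y$, and the other coordinates are independent and uniform in $X$. Each tuple is marginally uniform in $X^D$. In this frame, the node $(\mathbf x^t,\mathbf a)$ has *position* $t$ and *color* $\pi_{x^t_iy}(\mathbf a_i)$.

Given a frame, draw a user as follows.

1. With probability $\alpha_j$, the user is positive and $j_c=j$ for all $c\in\Sigma'$. With probability $\beta$, it is negative and the $j_c$ are independent with law $(\beta_j/\beta)_j$.
2. Independently for each $c$, choose a uniform $j_c$-subset $I_c\subseteq[r]$.
3. A node with position $t$ and color $c$ points to the user exactly when $t\in I_c$.

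Condition on the tuples being distinct, which fails with probability at most $D^2/|X|\le\theta$. The outcome probabilities have a polynomially bounded common denominator. Create $N$ users in exactly these proportions, with $N$ large enough that there are at most $\theta N$ neutral nodes.

*Yes case.* Let $T$ contain each tuple together with its labels in a satisfying labeling. In any frame, the $r$ nodes of $T$ all have color $c=\ell(y)$. Exactly $j_c$ of them point to the user, which gives the required profile.

*No case.* A positive or negative seed adds at most 1 to $\sigma$, so such seeds add at most $k\le\theta N$ in total. Let $S$ be a feasible set of neutral nodes, and let $h(\mathbf x)$ count its nodes with tuple $\mathbf x$. Then $\mathbb Eh\le1$. We bound three bad events for an unconditioned frame.

First, some position may have $h(\mathbf x^t)>\theta^3r$. The scales below $h/\theta^3$ sum to at most $2h/\theta^3$. This event therefore has probability at most
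$$\frac1M\sum_r r\Pr[h>\theta^3r]\le\frac{2}{M\theta^3}=2\theta.$$

Second, let $h_r=h\cdot\mathbf 1[h\le\theta^3r]$ and $Z=\frac1r\sum_th_r(\mathbf x^t)$, and consider the event $Z>1+\theta$. Fix $r$, so that $\mathbb EZ\le1$ and $\mathbb Eh_r^2\le\theta^3r$. Given $(i,y)$, the summands are independent, so the conditional variance of $Z$ averages to at most $\theta^3$. The conditional mean is the average of $\mathbb E[h_r\mid x_i=x]$ over the neighbors $x$ of $y$. By Jensen's inequality and the orthogonality of centered functions of distinct coordinates, its variance is at most
$$\frac1D\sum_i\operatorname{Var}\big(\mathbb E[h_r\mid x_i]\big)\le\frac{\operatorname{Var}h_r}{D}\le\theta^3.$$
Chebyshev's inequality bounds the probability of this event by $2\theta$.

Third, two positions with $h\le D$ may carry nodes of $S$ of equal color. Fix $r$, the two positions, $i$, and the other coordinates of both tuples. Label each $x\in X$ by inserting it into the first tuple and taking $\mathbf a_i$ from a random node of $S$ there. Label each $y$ by inserting a random neighbor into the second tuple and taking the color of a random node of $S$ there. Use arbitrary labels if no such node exists. The expected fraction of satisfied edges is at least $D^{-2}$ times the collision probability, which is therefore at most $D^2\xi$. Summing over pairs gives at most $\theta$.

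If no bad event occurs, $S$ shows $z\le(1+\theta)r$ colors in the frame, each at a single position. The expected signed contribution of the user is then
$$\sum_j\alpha_j\big(1-(1-j/r)^z\big)-\beta\big(1-(1-\nu/r)^z\big)\le\Psi(z/r)+\frac{d^2}r\le\psi+(d+1)\theta.$$
Here we used $0\le e^{-pz}-(1-p)^z\le zp^2/2$ for $p\in[0,1]$, and $\Psi'\le d$. After conditioning, the bad events have total probability at most $10\theta$. Since $\psi\ge0$, we get $\mathrm{OPT}\le(\psi+(d+12)\theta)N$. ∎

In the Yes case, $|\Gamma(T)-\psi N|\le N/k$, because $0\le\phi(z)-(1-e^{-z})\le1/k$. Hence guaranteeing $\Gamma(T)+\Omega(n)$ against benchmarks of any one fixed profile is NP-hard.

In particular, take $\alpha_1=1/2$, $\beta_d=1/(2d)$, and $\beta_0=1/2-\beta_d$. Then $\psi=0$, although $f(T)=A$ and $g(T)=A/d$. So our undirected guarantee cannot extend to directed networks unless P = NP.

The undirected lower bound assumes the Small Set Expansion Hypothesis (SSEH). We use only its following consequence, due to Manurangsi [30]. For every $\xi>0$, it is NP-hard to tell whether a bipartite graph with $h$ vertices per side contains $K_{(1/2-\xi)h,(1/2-\xi)h}$ or contains no $K_{\xi h,\xi h}$.

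**Theorem 2.** *Assume SSEH. Fix $\eta>0$ and $q=2^{-r}$ with an integer $r\ge5$. For undirected networks with $n\le2A$, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathrm{OPT}\ge qA/2$, and every optimal set has $g^*\le7q^2A$.*
- *No: $\mathrm{OPT}\le\eta A$.*

*Proof.* Choose $\xi$ with $(1-2\xi)^r\ge0.9$, $(1+2\xi)^r\le2$, and $3r\xi\le\min\{\eta,1\}$. Let the given graph have sides $L,R$. Asymptotic notation refers to $h\to\infty$. Call $\mathbf x\in L^r$ and $\mathbf y\in R^r$ *linked* if they are nonadjacent in every coordinate.

Let $M=(2h)^{12r}$. Create $M$ positive copies of each $\mathbf x$, so that $A=Mh^r$. For each $\mathbf y$, create a star of $3qM$ negative users with edges of probability 1, so that $B=3qA$. Join its center to every copy of every linked $\mathbf x$ by an edge of probability $M^{-2/3}$. Set $k=M\lceil(1/2-\xi)h\rceil^r\in[0.9qA,qA]$.

In expectation, at most $h^{2r}M^{1/3}=o(A)$ copies have a live edge. Thus $f(S)\le|S\cap V^+|+o(A)$ for every $S$. The probability that some copy has two live edges is at most $h^{3r}M^{-1/3}=o(1)$.

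In the Yes case, let $L_0$ consist of $\lceil(1/2-\xi)h\rceil$ left vertices of the biclique. Let $T$ be the $k$ copies of the tuples in $L_0^r$. At most a $2q$ fraction of $R^r$ is linked to $L_0^r$, so $g(T)\le(6q^2+o(1))A$. Hence $\mathrm{OPT}\ge k-g(T)\ge qA/2$, and $g^*=f(S^*)-\mathrm{OPT}\le g(T)+o(A)\le7q^2A$.

In the No case, any subsets of $L^r$ and $R^r$ of density at least $r\xi$ contain a linked pair. This holds for $r=1$ by assumption. For larger $r$, on each side the first coordinates whose fibers have density at least $(r-1)\xi$ themselves have density at least $\xi$. Choose a nonadjacent pair of them and apply induction to the fibers.

Suppose a feasible $S$ has $|S\cap V^+|\ge2r\xi A$. Then at least an $r\xi$ fraction of $L^r$ has $r\xi M$ or more seeded copies. At least two thirds of the stars are linked to such a tuple, and each of these is activated with probability $1-o(1)$. So $g(S)\ge(2-o(1))qA>f(S)$. Every other feasible $S$ has $\sigma(S)\le2r\xi A+o(A)\le\eta A$. ∎

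Consequently, under SSEH it is NP-hard to guarantee $\alpha\,\mathrm{OPT}-\frac\alpha6\sqrt{Ag^*}$ for any constant $\alpha>0$. This remains true when $g^*/A$ is below an arbitrarily small constant.

## IV. Our Algorithms

Section IV-A gives the estimates we need. Sections IV-B and IV-C select seeds on undirected and general networks. Running times count arithmetic operations.

### A. Opinion-aware Influence Estimation

A *signed RR set* is a pair $(o_u,R_u)$ with $u$ uniform in $V$. Given $l$ independent pairs $(o_t,R_t)$, let $\hat\sigma(S)=\frac nl\sum_to_t\mathbf 1[R_t\cap S\ne\emptyset]$.

**Lemma 1.** *Let $\Lambda=\ln(8(n+1)/\delta)$ and $l=\lceil2k\Lambda/\eta^2\rceil$. With probability at least $1-\delta/4$, every feasible $S$ satisfies $|\hat\sigma(S)-\sigma(S)|\le\eta n$.*

*Proof.* By Hoeffding's inequality, one set fails with probability at most $2e^{-l\eta^2/2}\le2e^{-k\Lambda}$. There are at most $(n+1)^k$ feasible sets. ∎

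For undirected networks, we use the following result.

**Kozma–Nitzan inequality** ([18, Conjecture 1]; proofs in [19], [20]). *Let the edges of a finite undirected graph be live independently, with arbitrary probabilities. For all vertices $u,t$ and every nonempty vertex set $U$,*
$$\Pr[u\leftrightarrow t]\ge\Pr[u\leftrightarrow U]\cdot\min_{v\in U}\Pr[v\leftrightarrow t].$$

The inequality also holds with a set $T$ in place of $t$. To see this, join a new vertex $t$ to all of $T$ by edges of probability 1. This can only increase $\Pr[u\leftrightarrow U]$.

Sample $L=O(\zeta^{-2}(n+\log(1/\delta)))$ undirected live-edge graphs, and let $\tilde f,\tilde g,\tilde\sigma$ be the empirical spreads. For a benchmark $T$, let $p_v$ be the fraction of samples in which $v\leftrightarrow T$.

**Lemma 2.** *With probability at least $1-\delta$, the functions $\tilde f,\tilde g$ are within $\zeta n$ of $f,g$ on all sets, and for all $T$ and all $p\in(0,1]$,*
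$$p\cdot\tilde g(\{v:p_v\ge p\})\le g(T)+2\zeta n.$$

*Proof.* By Hoeffding's inequality and a union bound, all $n2^n$ probabilities $\Pr[v\leftrightarrow S]$ are estimated within $\zeta$. This gives the first claim. Every member of $U=\{v:p_v\ge p\}$ then has $\Pr[v\leftrightarrow T]\ge p-\zeta$. Summing the Kozma–Nitzan inequality over $u\in V^-$ gives $(p-\zeta)g(U)\le g(T)$. Hence $p\tilde g(U)\le pg(U)+\zeta n\le g(T)+2\zeta n$. ∎

### B. Seed Selection on Undirected Networks

By Lemma 2, the nodes that $T$ often reaches are cheap to seed *all together*. We assign weights to candidate seeds and use a minimum cut to keep a cheap set of them. The weights must pay for everything that rejected candidates take away from $T$, yet have a small total. We achieve both by denying each greedy choice the credit for its rare, very large clusters.

One run uses guesses $F$ and $H$ for the positive and negative spreads of the benchmark. Set
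$$\eta=\frac\varepsilon7,\quad J=\Big\lceil\log_2\frac{2A}{\eta^2F}\Big\rceil,\quad Y=\frac{12JA}\eta,\quad\theta=\frac{\eta F}Y,\quad\lambda=\frac{H\ln(1/\theta)}{\eta F}.$$
For weights $y\in\mathbb R_{\ge0}^V$, let $\mathrm{Filter}(y)$ be a set $W\subseteq V$ maximizing $\lambda y(W)-\tilde g(W)$. Since $\tilde g$ is a weighted coverage function, one minimum cut computes it [31].

Clusters from different samples are treated as distinct. Once Step 1 has fixed $W_1$, a cluster $C$ has *size* $\|C\|=|C\cap W_1|$ and *volume* $\|C\|/L$. It is *free* until it is claimed or discarded. The *gain* of a node is the total volume of the free clusters containing it.

> **Algorithm 1: FilteredGreedy$(F,H)$**
>
> 1. Set $W_1=V^+\cap\mathrm{Filter}(\mathbf 1_{V^+})$. Start with an empty list and $y=0$.
> 2. While some $v\in W_1$ has gain above $2F/k$, append $v$ to the list and let it claim all its free clusters.
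> 3. Form the $J$ size classes $(z/2,z]$ with $z=2^j\eta F/k$, $j\in[J]$. Discard the free clusters whose sizes lie in no class.
> 4. While the largest gain $\Delta$ over $V$ is at least $F/(3k)$:
>    - append a node $v$ of gain $\Delta$, with repetitions allowed;
>    - find the highest class $(z/2,z]$ contributing at least $\eta\Delta/J$ to this gain;
>    - let $v$ claim its free clusters of size at most $z$, and add $z$ to $y_v$.
> 5. Set $W_2=\mathrm{Filter}(y)$. Delete the Step 4 entries outside $W_2$.
> 6. Return the nodes in the first $k$ remaining entries, or in all of them if fewer remain.

The full algorithm tries every $F\in\{A,A/2,\dots\}$ with $F\ge\varepsilon/4$ and every $H\in\{2\zeta n,4\zeta n,\dots\}$ with $H\le6n$. Among these outputs and $\emptyset$, it returns the set $S'$ with the largest $\tilde\sigma$. We take $\zeta=(\varepsilon/n)^{c_0}$ for a sufficiently large absolute constant $c_0$.

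**Theoretical Analysis:** Assume the event of Lemma 2. In Lemmas 3–5, fix a feasible $T$ and guesses with $F\le\tilde f(T)\le2F$ and $H\ge g(T)+2\zeta n$.

**Lemma 3.** *If $y(V)\le Y$, then $W=\mathrm{Filter}(y)$ satisfies $\tilde g(W)\le\lambda Y$ and $\sum_{v\notin W}y_vp_v\le2\eta F$.*

*Proof.* Comparing $W$ with $\emptyset$ gives the first bound. For $U$ disjoint from $W$, comparing $W$ with $W\cup U$ gives
$$\lambda y(U)\le\tilde g(W\cup U)-\tilde g(W)\le\tilde g(U).$$
By Lemma 2, the set $U_p=\{v\notin W:p_v\ge p\}$ thus has weight at most $H/(\lambda p)$. Therefore
$$\sum_{v\notin W}y_vp_v=\int_0^1y(U_p)\,dp\le\theta Y+\frac H\lambda\ln\frac1\theta=2\eta F.\qquad∎$$

**Lemma 4.** *The weights built in Step 4 satisfy $y(V)\le Y$. The clusters that meet $T$ and are discarded in Step 3 have total volume at most $2\eta F$.*

*Proof.* Let $Q=\frac1L\sum_{C\text{ free}}\|C\|^2$. This is the sum of the gains of the nodes in $W_1$, so $Q\le2AF/k$ after Step 2.

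An iteration of Step 4 that adds weight $z$ claims volume at least $\eta\Delta/J$ in clusters of size above $z/2$. It therefore lowers $Q$ by at least $z\eta F/(6Jk)$. Summing over the iterations gives $y(V)\le12JA/\eta=Y$.

In each sample, $T$ meets at most $k$ clusters. So those of size at most $\eta F/k$ have total volume at most $\eta F$. Every other discarded cluster has size above $2A/(\eta k)$. These have total volume at most $Q\eta k/(2A)\le\eta F$. ∎

**Lemma 5.** *The output $S$ of this run satisfies $\tilde f(S)\ge(1-1/e-\varepsilon)\tilde f(T)$ and $\tilde g(S)\le2\lambda Y$.*

*Proof.* Lemma 3 applies to both filters, by Lemma 4 and $A\le Y$. The bound on $\tilde g(S)$ follows from $S\subseteq W_1\cup W_2$.

Initially, the clusters meeting $T$ have volume
$$\tilde f(T)-\sum_{v\in V^+\setminus W_1}p_v\ge\tilde f(T)-2\eta F.$$
Step 3 discards at most $2\eta F$ of this volume.

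Consider a Step 4 entry $v$ that adds weight $z$. In each sample, it claims at most one cluster, of size at most $z$. That cluster meets $T$ only if $v\leftrightarrow T$. So the entry claims at most $zp_v$ of the volume meeting $T$. By Lemma 3, the deleted entries together claim at most $\sum_{v\notin W_2}y_vp_v\le2\eta F$ of it.

Let $F_0=(1-6\eta)\tilde f(T)$, and let $D_i$ be the volume claimed by the first $i$ surviving entries. At any moment of Step 4 when $i$ surviving entries have been appended, the free volume meeting $T$ is thus at least $F_0-D_i$. Some node of $T$ then has gain at least $(F_0-D_i)/k$.

A Step 4 entry claims at least $(1-\eta)\Delta$, because each higher class contributes less than $\eta\Delta/J$. A Step 2 entry claims more than $2F/k\ge F_0/k$. In both cases,
$$D_{i+1}-D_i\ge(1-\eta)(F_0-D_i)/k.$$

Each cluster is claimed at most once, so $\tilde f(S)$ is at least the volume claimed by the returned entries. If at least $k$ entries survive, then
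$$\tilde f(S)\ge D_k\ge(1-e^{-(1-\eta)})F_0\ge(1-1/e-7\eta)\tilde f(T).$$
Otherwise, the stopping rule gives $\tilde f(S)\ge F_0-F/3\ge(2/3-6\eta)\tilde f(T)$, which also suffices. ∎

**Theorem 3.** *Let $G$ be undirected and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, the feasible set $S'$ satisfies the following for every feasible $T$ with $f(T)>0$, where $\kappa=A/f(T)$:*
$$\sigma(S')\ge(1-1/e-\varepsilon)f(T)-O\big(\varepsilon^{-2}\kappa\log^2(\kappa/\varepsilon)\big)\,g(T)-\varepsilon,\tag{3}$$
$$\sigma(S')\ge(1-1/e-\varepsilon)f(T)-O\Big(\varepsilon^{-1}\sqrt{A\,g(T)}\,\log\big(2+\tfrac A{g(T)}\big)\Big)-\varepsilon.\tag{4}$$
*The hidden constants are absolute, and the middle term of (4) is zero when $g(T)=0$.*

*Proof.* Since $\emptyset$ is a candidate, $\sigma(S')\ge-2\zeta n$. This gives (3) when $f(T)\le\varepsilon$.

Otherwise $\tilde f(T)\ge f(T)/2$. Some run then has $F\le\tilde f(T)\le2F$ and $H$ between $g(T)+2\zeta n$ and twice that value. In this run $A/F\le4\kappa$, so both $J$ and $\ln(1/\theta)$ are $O(\log(\kappa/\varepsilon))$. Hence
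$$2\lambda Y=\frac{24JA\ln(1/\theta)}{\eta^2F}\,H=O\big(\varepsilon^{-2}\kappa\log^2(\kappa/\varepsilon)\big)\,(g(T)+2\zeta n).$$
Lemmas 2 and 5 now give (3). The terms containing $\zeta$ total at most $\varepsilon$, because $\kappa\le n/\varepsilon$.

If $f(T)\le\sqrt{Ag(T)}/\varepsilon$, then (4) follows from $\sigma(S')\ge-\varepsilon$. Otherwise, for $g(T)>0$, we have $\kappa/\varepsilon<\sqrt{A/g(T)}$. Since $\sigma(S')\ge-\varepsilon$, the middle term of (3) may be replaced by its minimum with $f(T)$. This minimum is at most the geometric mean of the two, which is $O(\varepsilon^{-1}\sqrt{Ag(T)}\log(\kappa/\varepsilon))$. ∎

Taking $T=S^*$ and using $f(S^*)\ge\mathrm{OPT}$ gives the bound in Section I.

For the running time, there are $O(\log^2(n/\varepsilon))$ runs. Each computes two minimum cuts and appends $O(kA/F)=O(kn/\varepsilon)$ entries. The total is polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.

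### C. Seed Selection on General Networks

Here we optimize a distribution from which the seeds are drawn. Add a dummy node $\bot$ that lies in no RR set. For $x\ge0$ on $V\cup\{\bot\}$ with total mass $k$, let $S_x$ contain the nodes of $V$ seen in $k$ independent draws from $x/k$. Put $c_v=g(\{v\})$, $c_\bot=0$, and
$$P(x)=\sum_{u\in V^+}\mathbb E\,\phi(x(R_u)).$$
The set $S_x$ meets a given $R$ with probability $\phi(x(R))$. Since $\phi$ is concave, so is $P$, and Jensen's inequality gives
$$\mathbb E\,\sigma(S_x)\ge P(x)-B\phi(c\cdot x/B).\tag{5}$$
The right side need not be concave, but it becomes concave when the last $\phi$ is replaced by a tangent. We try several tangents.

> **Algorithm 2: TangentSampling**
>
> 1. Set $\eta=1/\lceil7/\varepsilon\rceil$ and build $\hat\sigma$ as in Lemma 1. Make $\underline S$ and $\overline S$ candidates, for any chosen modular bounds on $\hat\sigma$.
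> 2. Draw $l$ fresh signed RR sets $(o_t,R_t)$.
> 3. For $i=0,\dots,1/\eta$, set $z_i=\phi^{-1}(i\eta)$ and $\lambda=\phi'(z_i)$, and give every element of $V\cup\{\bot\}$ weight 1.
>    - For $t=1,\dots,l$, let $x_t$ be the weights scaled to total $k$. Then multiply the weights in $R_t$ by $1+\eta\phi'(x_t(R_t))$ if $o_t=1$, and by $1-\eta\lambda$ if $o_t=-1$.
>    - Add $\lceil(2/\eta)\ln(4/\delta)\rceil$ independent candidates $S_{x_t}$, each with a fresh uniform $t\in[l]$.
> 4. Return the candidate $S'$ with the largest $\hat\sigma$.

**Theoretical Analysis:** We first analyze a single tangent.

**Lemma 6.** *Fix $i$ and a vector $y\ge0$ of total mass $k$. With probability at least $1-\delta/4$,*
$$\frac1l\sum_t\big(P(x_t)-\lambda c\cdot x_t\big)\ge(1-2\eta)P(y)-(1+2\eta)\lambda c\cdot y-\eta n.$$

*Proof.* Write the multiplier of $v$ at time $t$ as $1+\eta h_{t,v}$, where $|h_{t,v}|\le1$. Let $d_t=\nabla P(x_t)$. Conditionally on the past,
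$$\mathbb Eh_{t,v}=(d_{t,v}-\lambda c_v)/n,\qquad\mathbb Eh_{t,v}^2\le(d_{t,v}+\lambda c_v)/n.$$
Let $\omega_v$ be the final weights and $Z$ their sum.

Step $t$ multiplies the total weight by $1+\eta x_t\cdot h_t/k$. Dividing by the exponentials of the conditional mean increments gives a nonnegative supermartingale that starts at $n+1$. By Markov's inequality, with probability at least $1-\delta/8$,
$$\ln Z\le\Lambda+\frac\eta{kn}\sum_tx_t\cdot(d_t-\lambda c).$$

Apply the same argument to each reciprocal weight, using $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$. With probability at least $1-\delta/8$, all $n+1$ elements satisfy
$$\ln\omega_v\ge-\Lambda+\frac\eta n\sum_t\big((1-2\eta)d_{t,v}-(1+2\eta)\lambda c_v\big).$$

Multiply $\ln\omega_v\le\ln Z$ by $y_v$ and sum over $v$. Since $2k\Lambda/(\eta l)\le\eta$, we obtain
$$\frac1l\sum_t\Big(\big((1-2\eta)y-x_t\big)\cdot d_t+\lambda c\cdot x_t\Big)\le(1+2\eta)\lambda c\cdot y+\eta n.$$
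Finally, concavity and $P(0)=0$ give $((1-2\eta)y-x_t)\cdot d_t\ge(1-2\eta)P(y)-P(x_t)$. ∎

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1/2)$. On every network, Algorithm 2 returns a feasible set $S'$ such that, with probability at least $1-\delta$,*
$$\sigma(S')\ge\max\Big\{\rho\,\mathrm{OPT},\ \max_{|T|\le k}\Gamma(T)\Big\}-\varepsilon n.$$

*Proof.* Let $T$ and $s$ attain $\max_T\Gamma(T)$. Put $y=s\mathbf 1_T$, with the remaining mass on $\bot$, and let $z^*=c\cdot y/B\in[0,k]$. Then $\Gamma(T)=P(y)-B\phi(z^*)$.

Take the least $i$ with $z_i\ge z^*$, and let $\tau(z)=\tau(0)+\lambda z$ be the tangent to $\phi$ at $z_i$. We have $\tau\ge\phi$ and
$$\lambda z^*\le\tau(z^*)\le\phi(z_i)\le\min\{1,\phi(z^*)+\eta\}.$$
In particular, $\lambda c\cdot y\le B$. Condition on iterates satisfying Lemma 6. By (5), each candidate drawn for this $i$ has expected value at least
$$P(y)-B\tau(z^*)-2\eta(A+B)-\eta n\ge\Gamma(T)-4\eta n.$$
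Apply Markov's inequality to $A-\sigma\in[0,n]$. It shows that the candidate has value at least $\Gamma(T)-5\eta n$ with probability at least $\eta/2$. Some candidate therefore does so, except with probability $\delta/4$. By Lemma 1, the final selection loses at most $2\eta n$, so $\sigma(S')\ge\Gamma(T)-\varepsilon n$.

It remains to treat $\rho\in(0,1]$, since $\Gamma\ge0$ and $\rho\le1$. The sets $\underline S,\overline S$ maximize their modular functions exactly. Thus $\overline\sigma(\overline S)\ge\hat\sigma(S^*)$ and $\hat\sigma(\underline S)\ge\underline\sigma(S^*)$. Together these give $\hat\sigma(S')\ge\rho\hat\sigma(S^*)$, and hence $\sigma(S')\ge\rho\,\mathrm{OPT}-2\eta n$. ∎

Removing the factors $1-1/e$ and $k$ from (1) is routine. The substance of Theorem 4 is the term $\Gamma$, which handles the nonlinear negative spread and is optimal by Theorem 1.

Apart from forming the modular bounds, Algorithm 2 takes $O(l(m+n/\varepsilon+k\varepsilon^{-2}\log(1/\delta)))$ time. The three terms account for sampling, updates, and evaluation. For fixed $\varepsilon$ and $\delta$, this is $O(k(m+n)\log n)$.

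## V. Conclusion

We removed the sandwich ratio from the OIM guarantee on undirected networks, at an additive cost that is nearly optimal under SSEH. For general networks, we strengthened the guarantee to one that is optimal at every fixed profile unless P = NP. The results are theoretical, and we have not evaluated the algorithms experimentally. It remains open whether the logarithm in (4) is necessary, and whether Theorem 2 holds without SSEH.
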